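# A Slepian–Wolf Threshold for Planning in Succinct Decentralized POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper bounds on the value of a decentralized POMDP (Dec-POMDP) are usually obtained by pretending that the agents can communicate. In this paper we study how much communication it takes to lower the complexity of planning. We fix a number of agents, a noisy sensor that gives each of them some information about the state, and a network of noisy links with one stage of latency. We consider finite-horizon problems whose states and actions are bit strings and whose dynamics are given by circuits. The task is to do nearly as well with the network as an optimal team does without it. We show that its complexity is determined, except on a boundary, by the Slepian–Wolf rates of a canonical reduction of the sensor, which we call its core. If the capacity across every cut exceeds the corresponding rate, a Q-value function for logarithmically delayed communication solves the task in polynomial space. If the capacity across a single cut falls short by any amount, the task is NEXP-hard. For two agents whose links both fall short, hardness holds with action sets of constant size.

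## 1. Introduction

A team of agents that acts under uncertainty faces two difficulties. The agents do not know the state of their environment, and they do not know what their teammates have observed. The first makes finite-horizon planning PSPACE-complete (Papadimitriou & Tsitsiklis, 1987), and the second raises it to NEXP-complete (Bernstein et al., 2002). Communication can remove the second difficulty, but real links are narrow and noisy. In this work we determine how good they have to be.

### 1.1 Q-value Functions and Communication

Oliehoek, Spaan, and Vlassis (2008), abbreviated OSV here, developed a theory of Q-value functions for Dec-POMDPs. They found that the optimal Q-value function depends on the past joint policy, which makes its computation doubly exponential. They conjectured that this obstacle is present whenever decisions are decentralized and information is imperfect.

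They also described a way around it. If all observations are shared after $k$ stages, there is a Q-value function $Q_k$ that can be computed in one backward sweep and that bounds the optimal value from above. The cases $k=0$ and $k=1$ are the heuristics $Q_{\rm POMDP}$ and $Q_{\rm BG}$.

Every member of this hierarchy assumes that all observations eventually arrive. One may hope that less is enough. For instance, the agents might exchange only what matters for the task, or information might flow in one direction only. Our results show that, in the worst case over tasks, the only savings come from discarding an identifiable redundant part of the sensor and compressing the rest.

### 1.2 Contributions

Throughout, the sensor and the network are fixed, each agent's own observation depends on the state, and Dec-POMDPs are represented succinctly by circuits.

First, we show that every sensor has a unique *core*. There is a Bayesian game in which a team can play optimally only by reporting its core observations faithfully (Theorem 4.1). For a set $B$ of agents, the core determines a rate $H_B$: the largest conditional entropy of the observations inside $B$ given those outside.

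Second, we compare $H_B$ with the total Shannon capacity $c(B)$ of the links leaving $B$. Our main result (Theorem 5.1) concerns the task of matching, with the help of the network, the best policy that does not communicate.

- If $c(B)>H_B$ whenever $H_B>0$, the task can be solved to within $\epsilon$ in polynomial space, using $Q_k$ with $k=O(\log(h/\epsilon))$ for horizon $h$.
- If $c(B)<H_B$ for one set $B$, it is NEXP-hard to tell whether a silent team can almost always succeed or every communicating team almost always fails.

Third, although the general hardness proof uses actions of polynomially many bits, we show that constant-size action sets suffice for two agents whose links both fall short (Theorem 5.2).

For the empty network we obtain a complexity-theoretic form of the OSV conjecture. For each sensor of the above kind, either $Q_{\rm POMDP}$ always gives the optimal value, or approximating that value is NEXP-hard (Corollary 5.1).

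### 1.3 Overview of Article

Section 2 introduces the model and Section 3 reviews earlier work. Cores are treated in Section 4. Section 5 presents the threshold and its consequences, and Section 6 concludes. The longer proofs are in the appendix.

## 2. Decentralized POMDPs with a Network

In this section we separate the equipment of a team, which is fixed, from its task, which is the input to the planner. The number of agents $n\ge2$ is fixed, and logarithms have base 2.

### 2.1 Formal Model

**Definition 2.1.** A *sensor* $W$ consists of a finite set $X$ of stimuli, finite observation sets $O_1,\dots,O_n$, and rational probabilities $W(o\mid x)$ for $o\in O=\times_iO_i$. It is *informative* if, for every agent $i$, the marginal $W_i(\cdot\mid x)$ is not the same for all $x$.

The noise of different agents may be arbitrarily correlated.

**Definition 2.2.** In a *succinct Dec-POMDP over $W$*, states and individual actions are bit strings. Boolean circuits with fair coins draw the initial state and the transitions. Deterministic circuits compute the reward $R(s,a)$, as a fixed-point binary number, and a stimulus $x(s)$. The horizon $h$ is given in unary. At each stage $t=0,\dots,h-1$, a joint observation $o^t$ is drawn from $W(\cdot\mid x(s^t))$, agent $i$ receives $o_i^t$, and all agents act. Returns are assumed to lie in $[0,1]$.

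Transitions and rewards do not depend on the realized observations.

**Definition 2.3.** A *network* $\mathcal N$ has, for each ordered pair of distinct agents $(i,j)$, a memoryless channel with finite alphabets and rational probabilities. At each stage, after observing, agent $i$ chooses an input, and the output reaches $j$ at the next stage. Links have independent noise, cost nothing, and do not affect the state. We write $c_{ij}$ for the Shannon capacity of link $(i,j)$.

A missing link has capacity zero. A *cut* is a nonempty proper subset $B$ of the agents. Its complement is $\bar B$, and its capacity is $c(B)=\sum_{i\in B,\,j\in\bar B}c_{ij}$.

### 2.2 Values and the Planning Problem

We use three optimal expected returns:

- $V^*$, without communication;
- $V^{\mathcal N}$, when the agents may use the network as they like;
- $V_k$, when at stage $t$ every agent knows, besides its own history, the joint observations up to stage $t-k$.

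The last is the value computed by $Q_k$. In each case randomization, even if shared, does not help, because it can be fixed to its best outcome. Clearly $V^*\le V^{\mathcal N}$ and $V^*\le V_k$.

**Definition 2.4.** An instance of $\mathrm{Gap}(W,\mathcal N)$ is a succinct Dec-POMDP over $W$, a rational $v$, and an accuracy $\epsilon$ with $1/\epsilon$ in unary. The problem is to distinguish $V^*\ge v$ from $V^{\mathcal N}\le v-2\epsilon$.

This is a modest task. It is solved by any upper bound $\widehat V$ with $V^*\le\widehat V\le V^{\mathcal N}+\epsilon$, and by a sufficiently accurate approximation of either $V^*$ or $V^{\mathcal N}$. It is also solved by computing and evaluating a network policy of value at least $V^*-\epsilon$. A hardness result therefore applies to all of these.

## 3. Overview of Related Work

Bernstein et al. (2002) proved that Dec-POMDPs are NEXP-complete, and Rabinovich, Goldman, and Rosenschein (2003) proved hardness of approximation. These reductions choose an observation model that suits them. Pynadath and Tambe (2002) and Goldman and Zilberstein (2004) showed that costly communication leaves the complexity unchanged, while free and unrestricted communication centralizes the problem. Succinct representations were studied by Mundhenk et al. (2000).

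Prescribed sharing patterns are treated by the common-information approach of Nayyar, Mahajan, and Teneketzis (2013). Liu and Zhang (2023) and Liu, You, and Zhang (2026) give structural conditions under which sharing permits quasi-polynomial algorithms. Bedaywi et al. (2026) study the efficient design of short protocols for communication games.

Closest to our lower bound is the work of Asadi, Hasegawa, and Le Gall (2026). For any given polynomial, they construct two-prover proofs for NEXP that tolerate that many bits of leakage between the provers. In our setting the leakage grows with the length of the protocol and may be any fraction below one of the private information. Moreover, the verifier can speak only through a prescribed noisy sensor.

Several ideas are borrowed. The condition $c(B)>H_B$ comes from distributed source coding (Slepian & Wolf, 1973; Han, 1980), and our coding scheme adapts random network coding (Ahlswede et al., 2000; Ho et al., 2006). The order on sensors is the coordinated garbling of Lehrer, Rosenberg, and Shmaya (2010), and the word "core" comes from graph homomorphisms. Committing to a probabilistically checkable proof with a hash tree is due to Kilian (1992), where the hash is cryptographic; ours is an expander. Driving a verifier with a weak random source follows Zuckerman (1996). The late release of a short key in Appendix A.4 is inspired by the bounded-storage model (Maurer, 1992).

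## 4. The Core of a Sensor

Appending a private coin flip to an observation raises its entropy but changes no value. The threshold therefore cannot be read from the raw sensor. In this section we remove all redundancy of this kind.

### 4.1 Equivalent Sensors

A *local map* $f=(f_1,\dots,f_n)$ applies a function to each agent's observation, turning $W$ into a sensor $fW$. We write $W\succeq W'$ if $W'$ is a convex combination of sensors $fW$, with weights that do not depend on $x$. Two sensors are *equivalent* if this holds in both directions.

**Proposition 4.1.** *Equivalent sensors give the same $V^*$, $V^{\mathcal N}$ and $V_k$. If one is informative, so is the other.*

*Proof.* If $W\succeq W'$, agents with $W$ can simulate $W'$ by drawing a local map at each stage with shared randomness. Also, if $W_i(\cdot\mid x)$ does not depend on $x$, neither does $W'_i(\cdot\mid x)$. ∎

**Definition 4.1.** A *core* of $W$ is a sensor $W^\circ=fW$ with $W^\circ\succeq W$, whose observation sets $O_i^\circ=f_i(O_i)$ have the least possible total size.

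Suppose that each agent's likelihood vectors $(W_i(o_i\mid x))_{x\in X}$ are nonzero and pairwise non-proportional. Then $W$ is its own core. Indeed, merging two observations strictly lowers their mutual information with a uniform stimulus, and no mixture of local maps can restore it.

### 4.2 A Bayesian Game That Elicits the Core

Consider a Bayesian game with identical payoffs in which $x$ is drawn from a distribution $p$, the types are drawn from $W^\circ(\cdot\mid x)$, and each agent reports an element of $O_i^\circ$. A joint policy is a local map $g$ from $O^\circ$ to itself. For a payoff function $u$, its value is $U(g)=E[u(x,g(o))]$.

**Theorem 4.1.** *The core is unique up to renaming observations. For every rational $p$ of full support there is a rational payoff function $u$ such that every $g$ satisfies one of the following:*

1. *$gW^\circ=W^\circ$ and every $g_i$ is a bijection;*
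2. *$U(g)\le U(\mathrm{id})-1$.*

*Proof.* We first show that, whenever
$$W^\circ=\sum_g\mu_g\,gW^\circ \tag{4.1}$$
is a convex combination with positive weights, every $g$ in it satisfies the first alternative.

Draw $g^{(1)},g^{(2)},\dots$ independently from $\mu$. The products $e_t=g^{(1)}\circ\dots\circ g^{(t)}$ form a finite Markov chain started at the identity. By (4.1) and linearity, the function $e\mapsto eW^\circ$ is harmonic for this chain, so it is constant on each recurrent class.

Let $e$ be the first recurrent state visited. Then $W^\circ=E[eW^\circ]$, and $(e\circ g)W^\circ=eW^\circ$ for every $g$ in (4.1). Hence $W^\circ=E[e(gW^\circ)]$, which says that $gW^\circ\succeq W^\circ$. By minimality of the core, every $g_i$ is a bijection. Then $e$ is a bijection too, and cancelling it gives $gW^\circ=W^\circ$.

In particular, $gW^\circ=W^\circ$ implies that $g$ is bijective, and $W^\circ$ lies outside the convex hull of the sensors $gW^\circ\ne W^\circ$. So there is a rational vector $\phi$ with $\langle\phi,gW^\circ\rangle\le\langle\phi,W^\circ\rangle-1$ for all of these. Take $u(x,a)=\phi(x,a)/p(x)$.

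Finally, let $W'$ be another core. Write $W'$ as a mixture of sensors $fW^\circ$, and $W^\circ$ as a mixture of sensors $gW'$. By the above, every $g\circ f$ that occurs is a bijection fixing $W^\circ$. The two cores have equal total size, so each $g$ is a bijection, and $gW'=W^\circ$. ∎

**Definition 4.2.** The *rate* of a cut $B$ is
$$H_B=\max_p\ H(o_B\mid o_{\bar B}),\qquad x\sim p,\quad o\sim W^\circ(\cdot\mid x).$$

## 5. The Threshold

We now compare the rate of each cut with its capacity.

### 5.1 Main Results

**Theorem 5.1 (Threshold).** *Fix an informative sensor $W$ and a network $\mathcal N$, and consider succinct Dec-POMDPs over $W$.*

*(a) Suppose that $c(B)>H_B$ for every cut with $H_B>0$. Then, for some $k=O(\log(2h/\epsilon))$,*
$$V^*\le V_k\le V^{\mathcal N}+\epsilon .$$
*Both $V_k$ and a network policy of value at least $V_k-\epsilon$ can be computed in polynomial space, and $\mathrm{Gap}(W,\mathcal N)$ is PSPACE-complete.*

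*(b) Suppose that $c(B)<H_B$ for some cut. Then $\mathrm{Gap}(W,\mathcal N)$ is NEXP-complete. For every constant $0<\epsilon_0<1/2$, it is NEXP-hard to distinguish $V^*\ge1-\epsilon_0$ from $V^{\mathcal N}\le\epsilon_0$.*

*Proof.* See Appendices A.1–A.3. ∎

Computing a policy means computing an agent's action and link inputs after any given history.

The idea of (a) is that the network can deliver all core observations in blocks of logarithmic length. For (b), the game of Theorem 4.1 makes the agents in $B$ disclose their observations to the environment. The disclosed strings select the positions at which an exponentially long proof is checked, and one agent outside $B$ must name a hash of the whole proof. A silent team can do this when a valid proof exists. If a team succeeds without one, the agents outside $B$ can narrow down *all* the disclosed strings to a short list, which the capacity of the cut does not allow.

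**Theorem 5.2 (Small action sets).** *Let $n=2$, let $W$ be informative, and suppose that $c_{12}<H_{\{1\}}$ and $c_{21}<H_{\{2\}}$. Then Theorem 5.1(b) holds for succinct Dec-POMDPs whose action sets have a constant size, depending only on $W$ and $\mathcal N$.*

*Proof.* See Appendix A.4. ∎

### 5.2 Consequences for Q-value Functions

**Corollary 5.1.** *For an informative sensor $W$ and succinct Dec-POMDPs over it, one of the following holds.*

1. *Each agent's core observation determines the joint core observation, and $V^*=V_0$ for every problem.*
2. *For every constant $0<\epsilon_0<1/2$, it is NEXP-hard to distinguish $V^*\ge1-\epsilon_0$ from $V^*\le\epsilon_0$.*

*Proof.* If some $H_B$ is positive, apply Theorem 5.1(b) to the empty network. Otherwise, the cuts with $|\bar B|=1$ show that each agent knows the joint core observation. Now use Proposition 4.1. ∎

A backward sweep that does at most exponential work per joint history takes exponential time. Unless EXP = NEXP, no such sweep can approximate $V^*$ in the second case. This is the sense in which we confirm the OSV conjecture. Under the same assumption, when a cut falls short, no such sweep yields upper bounds that are always within $\epsilon$ of $V^{\mathcal N}$ or tighter.

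Some assumption like informativeness is needed. If one of two agents is blind, enumerating its action sequences computes $V^*$ in polynomial space, whatever the other agent observes.

### 5.3 Example: The Decentralized Tiger Sensor

When both agents listen in the decentralized tiger problem (Nair et al., 2003), each independently hears a binary stimulus correctly with probability $0.85$. This sensor is its own core. The two observations differ with probability $0.255$, and both rates equal the binary entropy of $0.255$, about $0.8191$ bits.

Give the agents a one-bit link in each direction that erases a fraction $e$ of its inputs, so that its capacity is $1-e$. For the class of succinct problems over this sensor, Gap is PSPACE-complete at $e=0.18$ and NEXP-complete at $e=0.19$. The latter holds even with action sets of constant size, although the environment presents the same stimulus to both agents.

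## 6. Conclusions

For informative sensors and succinct problems, we have located the boundary between PSPACE and NEXP for the task of matching the best silent team. It lies where the network becomes able to carry the core observations to everyone. Above it, the delayed-communication Q-value functions of OSV solve the task. Below it, no exponential-time method does, unless EXP = NEXP.

Several questions remain. We have not treated equality between capacity and rate. Above the threshold we match $V^*$, but we do not claim to compute $V^{\mathcal N}$ itself. Our lower bounds use environments with polynomially many bits of state, and we do not know the threshold for explicitly listed states. Finally, it is open whether small action sets suffice when only one direction of communication falls short.

## Appendix A. Proofs

By Proposition 4.1 we assume throughout that $W$ is its own core. Implicit constants may depend on $W$ and $\mathcal N$.

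### A.1 Above the Threshold

We prove the algorithmic claims of Theorem 5.1(a).

**Computing $V_k$.** Given the joint observations up to stage $t-k$, the decision at stage $t$ is a tuple $\beta^t$ of maps from an agent's last $k$ (or fewer) observations to its action. Unrolling the recursion for $Q_k$ gives
$$V_k=\max_{\beta^0,\dots,\beta^{k-1}}\sum_{o^0}\max_{\beta^k}\sum_{o^1}\max_{\beta^{k+1}}\cdots\sum_{o^{h-1}}\Phi(o,\beta),$$
where maxima over $\beta^t$ with $t\ge h$ are omitted. Here $\Phi(o,\beta)$ is the expectation of the return times the indicator of the observation sequence $o$, under the actions that $\beta$ prescribes along $o$.

For $k=O(\log(2h/\epsilon))$, each $\beta^t$ has polynomial size. We compute $\Phi$ by enumerating the coins of the circuits, and all terms have a common denominator of polynomial length. Depth-first evaluation therefore yields $V_k$, and the first maximizing $\beta^t$ after any given history, in polynomial space.

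**Emulating the delay.** Let $\Omega$ be the union of the supports of the distributions $W(\cdot\mid x)$. For a small constant $\delta'>0$, let $\mathcal T\subseteq\Omega^b$ contain the sequences whose empirical distribution is within $\delta'$, in every coordinate, of some $\sum_xp(x)W(\cdot\mid x)$.

By Azuma's inequality, a block of $b$ consecutive joint observations lies in $\mathcal T$ with probability $1-2^{-\Omega(b)}$, in every Dec-POMDP and under every policy. Lemma A.1 below transmits such a block to everyone during the following block. Each observation then arrives within $k=2b$ stages, and the agents play the optimal $k$-delay policy on what they decode.

To bound the loss, run the true $k$-delay system, and run the transmissions alongside it with independent tables and link noise. Some block is decoded wrongly with probability at most $h2^{-\Omega(b)}$, which is at most $\epsilon$ for a suitable $b=O(\log(2h/\epsilon))$. Outside this event the network policy takes the same actions. Hence some choice of tables has value at least $V_k-\epsilon$. The tables have polynomial size, so we can enumerate them and evaluate each resulting policy in polynomial space.

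**Lemma A.1 (Block transmission).** *Under the hypothesis of Theorem 5.1(a), there are constants $\delta'>0$ and $J$ with the following property. For large multiples $b$ of $J$, there is a $b$-stage protocol, specified by random tables of size $2^{O(b)}$, such that for every $o\in\mathcal T$, if agent $i$ starts with $o_i$, all agents recover $o$ with probability $1-2^{-\Omega(b)}$.*

*Proof.* Choose $\delta>0$ and $J>n$ such that
$$(1-n/J)\,(c(B)-n^2\delta)>H_B+2\delta$$
whenever $H_B>0$. For small $\delta'$, counting conditional types shows that at most $(b+1)^{|O|}2^{(H_B+\delta)b}$ members of $\mathcal T$ share a given $o_{\bar B}$. If $H_B=0$, at most one does.

Use $J$ rounds of $b/J$ stages. By the channel coding theorem (Gallager, 1968), link $(i,j)$ carries in each round a word of $r_{ij}\ge\max\{0,(c_{ij}-\delta)b/J\}$ bits with maximal error probability $2^{-\Omega(b)}$. We may thus analyze error-free words. Put $r(B)=\sum_{i\in B,j\in\bar B}r_{ij}$.

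An agent's *record* consists of its own observations and the words it has received. On each link and in each round, it sends an independent uniformly random function of its record. At the end it outputs a member of $\mathcal T$ that would produce its record.

For $o'\ne o$ in $\mathcal T$, let $B_t$ be the set of agents whose records under $o$ and $o'$ differ after $t$ rounds. An error requires an $o'$ for which $B_0\subseteq\dots\subseteq B_J$ are all cuts. There are at most $(J+2)^n$ such chains. Fix one, and let $B$ be its member with least $r(B)$.

In at least $J-n$ rounds the chain does not grow. In such a round, all words leaving the current set coincide although their senders' records differ. Given the earlier rounds, this has probability at most $2^{-r(B)}$.

Any $o'$ with this chain agrees with $o$ on $\bar B$. If $H_B=0$ there is no such $o'$. Otherwise the union bound gives
$$(b+1)^{|O|}\,2^{(H_B+\delta)b-(J-n)r(B)}\le(b+1)^{|O|}\,2^{-\delta b}.\qquad∎$$

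### A.2 Broadcasts and Reporting Phases

We describe environments as probabilistic polynomial-time programs that pay 1 at the last stage if they accept, and 0 otherwise. Such a program compiles into a succinct Dec-POMDP. The symbol $o(1)$ refers to a parameter $L\to\infty$ and is uniform over policies.

**Broadcasts.** To broadcast a bit, the environment addresses each agent $i$ in turn. For $O(\log L)$ stages it presents one of two stimuli with different marginals for $i$. By Hoeffding's inequality, every agent recovers the bit except with probability $L^{-2}$.

This already gives the PSPACE-hardness in Theorem 5.1(a). The environment runs the public-coin verifier of Shamir (1992), broadcasts its coins, and reads the prover's messages from the actions of agent 1. A silent team can act as the honest prover, and any communicating team can be simulated by a single prover.

**Reporting phases.** Let $B$ be a cut with $c(B)<H_B$. By continuity there is a dyadic $p$ of full support under which $H:=H(o_B\mid o_{\bar B})>c(B)$. Put $\delta=(H-c(B))/4$ and take $u$ from Theorem 4.1.

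A *reporting phase for $B$* of length $L$ plays the Bayesian game $L$ times with independent stimuli from $p$. An invalid action is read as a default report. The team *passes* if its total payoff is at least $L\,U(\mathrm{id})-L^{2/3}$. The environment stores the string $z_i$ of reports of each agent $i$.

Fix a pure network policy. The earlier observations and link outputs determine a local map $g^t$ from the observation at stage $t$ to the reports. Call stage $t$ *exceptional* if $g_i^t$ is not a bijection for some $i\in B$. Let $G$ be the event that at most $L^{3/4}$ stages are exceptional.

The *far record* of the phase is $F=(\omega,y,\xi)$, where:

- $\omega$ lists the observations of $\bar B$;
- $y$ lists the outputs of the links from $B$ to $\bar B$;
- $\xi$ is the noise of all other links, whose outputs we write as functions of their inputs and independent noise.

The far record determines the histories of the agents in $\bar B$ during the phase.

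**Lemma A.2 (Reports are unpredictable).** *Truthful agents pass with probability $1-o(1)$. For every pure network policy:*

*(i) $\Pr[\text{pass and not }G]=o(1)$.*

*(ii) If $\mathcal L(F)$ is a set of at most $2^{\delta L}$ strings for each $F$, then $\Pr[G\text{ and }z_B\in\mathcal L(F)]=o(1)$.*

*Proof.* The stimulus and observation of a stage are independent of the past. By Azuma's inequality, the total payoff is therefore within $L^{2/3}$ of $\sum_tU(g^t)$ with probability $1-o(1)$. This proves the first claim. Outside $G$, Theorem 4.1 gives $\sum_tU(g^t)\le L\,U(\mathrm{id})-L^{3/4}$, which proves (i).

For (ii), fix $\xi$ and write $o_B$ for the whole sequence of observations of $B$. We can reconstruct $o_B$ from $F$, $z_B$, and the list of true observations at exceptional stages. Indeed, the past determines $g^t$, and we either invert it on $B$ or read the next entry of the list. So the event in (ii) implies $o_B\in\mathcal L'(F)$, for a set $\mathcal L'(F)$ of size at most $2^{\delta L}|O|^{L^{3/4}}$.

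A capacity-achieving output distribution of a link has the property that, for every input, the divergence of the output law from it is at most the capacity (Gallager, 1968, Section 4.5). Let $Q(y)$ be the product of these distributions over all stages and all links from $B$ to $\bar B$. The observations in this phase do not depend on the policy, so
$$\Pr(\omega,o_B,y)=\Pr(\omega)\Pr(o_B\mid\omega)\,K(\omega,o_B,y),$$
where $K$ is the product of the channel probabilities of $y$ for the inputs the policy chooses. With probability $1-o(1)$,
$$\Pr(o_B\mid\omega)\le2^{-(H-\delta)L}\quad\text{and}\quad K(\omega,o_B,y)\le2^{(c(B)+\delta)L}Q(y).$$
The first bound is the law of large numbers. The second is Azuma's inequality for the log-likelihood ratio, whose increments are bounded and have conditional mean at most $c(B)$.

The triples that satisfy both bounds and have $o_B\in\mathcal L'(F)$ have total probability at most
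$$2^{\delta L}|O|^{L^{3/4}}\,2^{-(H-c(B)-2\delta)L}=2^{-\delta L+o(L)}.\qquad∎$$

### A.3 Below the Threshold

We prove Theorem 5.1(b). Membership in NEXP follows by guessing a silent policy and evaluating it. For hardness we use three published results.

**(T1)** (Babai, Fortnow, & Lund, 1991.) Every language in NEXP has a polynomial-time verifier that tosses $\ell$ coins and nonadaptively queries a proof $w:\{0,1\}^m\to\{0,1\}$, with $\ell$ and $m$ polynomial. On a yes-instance some proof is always accepted. On a no-instance every proof is accepted with probability at most $1/2$.

**(T2)** (Guruswami, Umans, & Vadhan, 2009.) For $L\le N$ and $\eta>0$ there is an explicit map $\Gamma:\{0,1\}^N\times[D]\to[M]$, where $D=\mathrm{poly}(N/\eta)$ is a power of two and $M\le D^22^{2L}$, such that $|\Gamma(A\times[D])|\ge(1-\eta)D|A|$ whenever $|A|\le2^L$.

**(T3)** (Same reference.) For a constant $C$ and $C\log(N/\eta)\le\kappa\le N$, there is an explicit map $\mathrm{Ext}$ from $N$ bits and a seed of $O(\log(N/\eta))$ bits to $\lfloor\kappa/2\rfloor$ bits with the following property. If $z$ has min-entropy at least $\kappa$ and $\sigma$ is an independent uniform seed, then $(\sigma,\mathrm{Ext}(z,\sigma))$ is within total variation distance $\eta$ of uniform.

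**Parameters.** Take an instance of a NEXP-complete language. Let $L$ be a square of polynomial size such that $\sqrt L$ exceeds $\ell$, $m$ and the number of queries. Use (T3) on report strings with $\kappa=2\sqrt L$ and error $1/4$, truncating its output to $\ell$ bits.

Let $Y(z)$ be the set of positions that the verifier queries on the coin strings $\mathrm{Ext}(z,\sigma)$, as $\sigma$ ranges over all seeds. Then $|Y(z)|\le T=\mathrm{poly}(L)$.

A *label* is a string of $3L$ bits. Use (T2) with $N=6L$ and $\eta=1/(LT)$. Then $D=\mathrm{poly}(L)$, and for large $L$ we may regard $\Gamma$ as mapping a pair of labels and a seed to a label.

**The environment.** View $\{0,1\}^m$ as the leaves of a binary tree. Let $B$ be a cut with $c(B)<H_B$, and fix an agent $j\in\bar B$.

1. Run a reporting phase for $B$ of length $L$. A node is *active* for $i\in B$ if it is a leaf in $Y(z_i)$ or an ancestor of one.
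2. For $t=1,\dots,m$, do the following. Each $i\in B$ submits, in one action, a pair of labels $\psi_i(v)$ for each of its active nodes $v$ of height $t$. The environment then draws $\gamma_t\in[D]$ uniformly, broadcasts it, and sets $\lambda_i(v)=\Gamma(\psi_i(v),\gamma_t)$.
3. Agent $j$ submits a label $\lambda$.

The two halves of $\psi_i(v)$ stand for the labels of the children of $v$. The first bit of a leaf's label is agent $i$'s claim about the proof at that leaf. The environment accepts if all of the following hold.

- The team passes the reporting phase.
- For each $i\in B$ and each of its active internal nodes $v'$ with parent $v$, the corresponding half of $\psi_i(v)$ equals $\lambda_i(v')$.
- For each $i\in B$, $\lambda_i(\mathrm{root})=\lambda$.
- For each $i\in B$ and every $\sigma$, the verifier with coins $\mathrm{Ext}(z_i,\sigma)$ accepts agent $i$'s claims.

Steps 2 and 3 take $\tau=O(m\log^2L)=o(L)$ stages.

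**Yes-instances.** The agents agree beforehand on a valid proof, whose bits they pad into leaf labels. They report truthfully, decode the broadcasts, and label the whole tree using $\Gamma$. This needs no communication, so $V^*\ge1-o(1)$.

**No-instances.** Fix a pure network policy and condition on the far record $F$. Agent $j$ receives only $O(\tau)$ further bits. Its answer therefore lies in a set $\Lambda_m$ of $2^{O(\tau)}$ labels determined by $F$.

We construct decoders for $t=m,\dots,1$. Let $\nu_t(\psi)$ be the expected number, given $F$, of pairs $(i,v)$ at height $t$ with $\psi_i(v)=\psi$. Its total mass is at most $nT$. Apply Lemma A.3 to $\nu_t$ and $\Lambda_t$, obtaining a map $\Delta_t$ from $\Lambda_t\times[D]$ to pairs of labels. Let $\Lambda_{t-1}$ consist of the halves of all values of $\Delta_t$. The lemma applies because
$$|\Lambda_t|\le2^{O(\tau)}(2D)^m=2^{o(L)}\le\eta2^L .$$

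Say that $(i,v)$ at height $t$ is *misdecoded* if $\lambda_i(v)\in\Lambda_t$ and $\Delta_t(\lambda_i(v),\gamma_t)\ne\psi_i(v)$. The seed $\gamma_t$ is independent of $F$ and of the pairs submitted at height $t$. By Lemma A.3, the expected number of misdecoded pairs is at most $2\eta nTm=o(1)$.

A root label $\lambda\in\Lambda_m$ and seeds $\gamma=(\gamma_1,\dots,\gamma_m)$ define a complete proof $w_{\lambda,\gamma}$. To obtain it, apply $\Delta_m$ to label the children of the root, then $\Delta_{m-1}$ to label their children, and so on down to the leaves. Suppose that the environment accepts and nothing is misdecoded. Then, by induction from the root, the labels of all active nodes agree with this labeling. In particular, all claims agree with $w_{\lambda,\gamma}$.

For a proof $w$, let $Z(w)$ be the set of strings $z$ such that the verifier accepts $w$ on $\mathrm{Ext}(z,\sigma)$ for every $\sigma$. Then $|Z(w)|<2^\kappa$. Otherwise (T3), applied to a uniform element of $Z(w)$, would show that $w$ is accepted with probability at least $3/4$.

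Acceptance without misdecoding therefore puts $z_B$ in
$$\mathcal L(F)=\bigcup_{\lambda\in\Lambda_m,\ \gamma\in[D]^m}Z(w_{\lambda,\gamma})^{B}.$$
This set depends only on $F$ and has size at most $2^{O(\tau)}D^m2^{n\kappa}=2^{o(L)}$. By both parts of Lemma A.2, the environment accepts with probability $o(1)$. Taking $L$ large enough in terms of $\epsilon_0$ completes the proof. ∎

### A.4 Small Action Sets

We prove Theorem 5.2. The environment now delivers the questions of a two-player game in encrypted form and releases the keys just before the answers are due. We use two further results.

**(T4)** (Doubly explicit PCP; Jeronimo & Wu, 2023.) For a language in NEXP there are constants $d$ and $\theta>0$, a finite alphabet $\Sigma$, and, for each instance, a system of at most $2^{\mathrm{poly}}$ constraints on at most $d$ variables over $\Sigma$ each. The system is satisfiable for a yes-instance. For a no-instance, every assignment violates a fraction at least $\theta$ of the constraints. In polynomial time one can evaluate a constraint, list its variables, count the constraints containing a given variable, and compute any one of them from its index.

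**(T5)** (Raz, 1998.) If a two-player one-round game has answer sets of constant size and value bounded away from 1, its $\rho$-fold parallel repetition has value at most $2^{-\zeta\rho}$, where $\zeta>0$ depends only on these bounds.

**The game.** Pad the system with empty constraints until their number is a power of two, $2^\ell$. Draw a constraint $r$ and an index $a\in[d]$ uniformly. If $r$ has an $a$-th variable, draw $r'$ uniformly from the constraints containing it; otherwise let $r'=r$. The players receive $r$ and $r'$ and answer with assignments. They win if these satisfy their constraints and agree on common variables.

The law of $(r,r')$ is symmetric, so both marginals are uniform. On a yes-instance the value is 1. On a no-instance, give each variable the value that the second player uses most often. When $r$ is violated by this assignment, the players lose with probability at least $1/(d|\Sigma|)$. The value is thus at most $1-\theta/(2d|\Sigma|)$.

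Choose a square $L$ of polynomial size with $\rho\ell\le\sqrt L$, where $\rho=\lceil\log^3L\rceil$. Let $\mu$ be the question distribution of the $\rho$-fold repetition. It can be sampled with exponentially small error, which we absorb in $o(1)$. Use (T3) with $\kappa=2\sqrt L$ and error $1/L$, truncated to $\rho\ell$ bits.

**The environment.**

1. Run a reporting phase for $\{1\}$ of length $L^2$, keeping agent 1's reports $z_1$.
2. Run a reporting phase for $\{2\}$ of length $L$, keeping agent 2's reports $z_2$.
3. Draw $(q_1,q_2)\sim\mu$ and seeds $\sigma_1,\sigma_2$. Broadcast $e_i=q_i\oplus\mathrm{Ext}(z_i,\sigma_i)$ for $i=1,2$.
4. Broadcast $\sigma_1$ and $\sigma_2$.
5. Read the answers while presenting a fixed stimulus.

The environment accepts if both phases are passed and the game is won. Step 3 takes $O(\sqrt L\log L)$ stages. With $A$ actions per agent, steps 4 and 5 take $O(\log^2L+\rho/\log A)$ stages. Fix a constant $A\ge\max_i|O_i|$ so large that, for large $L$, the link inputs in these last two steps have at most $2^{\zeta\rho/2}$ possible values.

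On a yes-instance, truthful agents decrypt their questions and win, so $V^*\ge1-o(1)$.

**No-instances.** It only helps the agents to receive $e_1,e_2$ directly at the start of step 3, and $\sigma=(\sigma_1,\sigma_2)$ at the start of step 4. They can then simulate the observations of steps 3–5 with shared randomness, so we drop those observations. Fix a pure policy.

Let $S_i$ be agent $i$'s observations in step $i$. Let $\Pi$ consist of the remaining observations of steps 1 and 2, the strings $e_1,e_2$, and all link outputs for inputs chosen in steps 1–3. Agent $i$'s history before step 4 is a function of $(\Pi,S_i)$. So are $z_i$ and the event $G_i$ of Lemma A.2 for step $i$. By part (i) of that lemma, it suffices to bound the probability that $G=G_1\cap G_2$ holds and the game is won.

Let $P$ be the true law. Let $P_0$ be the law obtained when $q_1,q_2$ are instead independent and uniform on their $N_0=2^{\rho\ell}$ values. Then $P$ has density $N_0^2\mu(q_1,q_2)$ with respect to $P_0$.

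Under $P_0$, the strings $e_i$ are uniform and independent of the seeds and of steps 1 and 2. The probability of each link output depends only on $\Pi$ and on its sender's $S_i$. Hence, given $\Pi$, the variables $S_1,S_2,\sigma_1,\sigma_2$ are independent under $P_0$, and the seeds are uniform. Define
$$\pi_i=P_0(G_i\mid\Pi),\qquad\alpha_i(q)=N_0\,P_0(G_i,\ q_i=q\mid\Pi,\sigma_i).$$
We claim that
$$E_0\Big[\frac1{N_0}\sum_q|\alpha_i(q)-\pi_i|\Big]=o(1).\tag{A.1}$$

Call $z$ *heavy* if $P_0(z_i=z\mid\Pi)>2^{-\kappa}/L$. There are at most $L2^\kappa$ heavy strings. For $i=1$, the record $\Pi$ is determined by the far record of step 1 and $O(L)=o(L^2)$ further bits. For $i=2$, after conditioning on step 1, it is determined by the far record of step 2 and $o(L)$ further bits. Taking the union of the heavy strings over these bits, Lemma A.2(ii) gives $P_0(G_i,\ z_i\text{ heavy})=o(1)$.

Given $\Pi$, consider the event that $G_i$ holds and $z_i$ is not heavy. Either it has probability below $1/L$, or $z_i$ has min-entropy at least $\kappa$ conditional on it. In the latter case (T3) applies to $q_i=e_i\oplus\mathrm{Ext}(z_i,\sigma_i)$. This proves (A.1).

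Now compare two measures on $(\Pi,\sigma,q_1,q_2)$:
$$\begin{aligned}
P(\Pi,\sigma,q_1,q_2,G)&=P_0(\Pi,\sigma)\,\mu(q_1,q_2)\,\alpha_1(q_1)\alpha_2(q_2),\\
P'(\Pi,\sigma,q_1,q_2)&=P_0(\Pi,\sigma)\,\mu(q_1,q_2)\,\pi_1\pi_2 .
\end{aligned}$$
Their total masses are $P(G)$ and $P_0(G)$. These are equal, because $G$ concerns only steps 1 and 2. Moreover,
$$(\pi_1\pi_2-\alpha_1\alpha_2)^+\le|\pi_1-\alpha_1|+|\pi_2-\alpha_2| .$$
Since $\mu$ has uniform marginals, (A.1) shows that the total excess of the second measure over the first is $o(1)$. By equality of masses, so is the excess of the first over the second.

Given $(\Pi,\sigma,q_1,q_2)$ and $G$, the variables $S_1,S_2$ are independent, and the law of $S_i$ depends only on $(\Pi,\sigma_i,q_i)$. Two players who receive $(q_1,q_2)\sim\mu$ can therefore proceed as follows. They draw $(\Pi,\sigma)$ from $P_0$ with shared randomness. Each draws $S_i$ privately from its conditional law, or arbitrarily if $\alpha_i(q_i)=0$. They then simulate steps 4 and 5, exchanging their link inputs.

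As $\pi_1\pi_2\le1$, these players win with probability at least $P(G,\text{ win})-o(1)$. Replacing the exchange by a shared random guess of its contents loses a factor of at most $2^{\zeta\rho/2}$. By (T5),
$$P(G,\text{ win})\le2^{-\zeta\rho/2}+o(1)=o(1).\qquad∎$$

### A.5 Auxiliary Lemma

**Lemma A.3.** *Let $\Gamma$ be as in (T2), let $\Lambda$ be a set of at most $\eta2^L$ outputs, and let $\nu$ assign nonnegative weights to inputs. There is a map $\Delta$ from $\Lambda\times[D]$ to inputs such that*
$$\sum_\psi\nu(\psi)\Pr_\gamma\big[\Gamma(\psi,\gamma)\in\Lambda\ \text{ and }\ \Delta(\Gamma(\psi,\gamma),\gamma)\ne\psi\big]\le2\eta\sum_\psi\nu(\psi).$$

*Proof.* Order the inputs by decreasing weight. Let $\Delta(\lambda,\gamma)$ be the first $\psi$ with $\Gamma(\psi,\gamma)=\lambda$, or any input if there is none. The function $\nu$ is a nonnegative combination of indicators of initial segments. It thus suffices to show that, for an initial segment $A$, at most $2\eta D|A|$ pairs $(\psi,\gamma)\in A\times[D]$ fail.

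A failing pair repeats a value of $\Gamma$ taken at an earlier input. If $|A|\le2^L$, there are therefore at most $D|A|-|\Gamma(A\times[D])|\le\eta D|A|$ failures.

If $|A|>2^L$, consider a subset of size $2^L$. By expansion, at most $|\Lambda|+\eta D2^L\le2\eta D2^L$ of its pairs are mapped into $\Lambda$ at all. Averaging over all such subsets of $A$ gives the bound. ∎
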